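# Nonexistence and Existence Results for Skew-Symmetric Equilibrium Problems With Connected Level Sets, With Applications to Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far quasiconcavity can be weakened in Lin's existence theorems for equilibrium problems and semi-infinite programs. For all integers $m\ge1$, $k\ge0$ and $n\ge 2k+2$, we construct on every convex body in $\mathbb R^n$ a Lipschitz skew-symmetric function with no equilibrium point, although any $m$ of its upper level sets have an empty or $k$-connected intersection. Thus König's connectedness theorem has no version for boundedly many level sets, even in the plane. We then prove two feasibility theorems which do involve only boundedly many constraints. A Lipschitz skew-symmetric system on a compact subset of $\mathbb R^n$ is solvable if every local maximizer of every max-min subproblem with $n+1$ shifted constraints is global. Compact sets in $\mathbb R^n$, $n\ge2$, have a common point if any $\max\{5,n+2\}$ or fewer of them have a nonempty intersection without reduced Čech cohomology in degrees up to $n-2$. The last number is optimal for every $n$.

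**Key words:** Equilibrium problem, Helly-type theorem, $k$-connected set, Semi-infinite programming, Skew-symmetric function, Topological minimax theorem

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $f,g:X\times X\to\mathbb R$ be continuous. The primal equilibrium problem asks for $\bar x\in X$ with

$$f(\bar x,y)\ge0\quad\text{for all }y\in X,\tag{1}$$

and the dual problem asks for $\bar x\in X$ with

$$g(y,\bar x)\le0\quad\text{for all }y\in X.\tag{2}$$

The two coincide when $g=f$ is skew-symmetric, that is, when $f(y,x)=-f(x,y)$. The solutions of (1) are the feasible points of the semi-infinite program

$$\operatorname{Min}_{x\in A}h(x),\qquad A=\{x\in X:f(x,y)\ge0\text{ for all }y\in X\}.\tag{3}$$

Lin [9] studied four vector forms of each of (1) and (2), and two vector forms of (3). His results on (3) assume that $f$ is skew-symmetric and quasiconcave in its first variable. Quasiconcavity says that the finite relaxations

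$$W(y;t)=\{x\in X:f(x,y_i)\ge t_i,\ i=1,\dots,m\},\qquad y\in X^m,\ t\in\mathbb R^m,\tag{4}$$

are convex. We say that a function has **property $P(m,k)$** if each of its sets (4) is empty or $k$-connected. The value $\infty$ for $m$ or $k$ means that this holds for every finite value. The following cases are known.

(i) Quasiconcavity implies $P(\infty,\infty)$. For skew-symmetric $f$, the solvability of (1) is then a case of Sion's minimax theorem [14].

(ii) Property $P(1,\infty)$ is enough. This is the fixed point approach of Debreu [2] and McClendon [11].

(iii) For skew-symmetric $f$, property $P(\infty,0)$ is enough. This follows from König's theorem [8], which continues the work of Wu [18] and Tuy [16].

For further topological minimax theorems, see [5, 13]. By analogy with Helly's theorem, one may hope that in a fixed dimension (iii) needs only a bounded number of constraints, perhaps at the price of higher connectivity. We know of no earlier result on this question.

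In this paper, we show that no finite $m$ suffices when $\dim X\ge2k+2$ (Theorem 3.2). The dimension does not depend on $m$, and for $k=0$ it is the least possible. The example applies to all the vector problems of [9] (Corollary 3.3). It follows that (ii) and (iii) are the only minimal dimension-free conditions of the form $P(m,k)$ (Theorem 4.3). In dimension $n$, we also find the exact threshold $k=n-1$ in two cases: for skew-symmetric functions when $m=1$, and for problem (2) without skew-symmetry when $m$ is arbitrary. For skew-symmetric functions and finite $m\ge n-k$, the range $k+2\le n\le2k+1$ remains open.

As applications to (3), we establish two theorems in which boundedly many constraints do suffice. Theorem 5.1 replaces convexity by the absence of nonglobal local maximizers in small subproblems. Theorem 5.2 is a Helly-type theorem. The topological Helly theorems of [6, 12] make assumptions on small subfamilies only, but they exclude sets with homology in degree $n-1$. Those of [4, 10] allow such sets, but make assumptions on subfamilies of unbounded size. Theorem 5.2 allows such sets and uses only subfamilies of size at most $\max\{5,n+2\}$.

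## 2. Preliminaries

A space is *$k$-connected* if it is nonempty and every continuous map of the sphere $S^j$ into it, $0\le j\le k$, extends to the ball. Thus $0$-connected means nonempty and path connected. By cellular approximation, the $(k+1)$-skeleton of a contractible CW complex is $k$-connected. Homology and cohomology have rational coefficients, and an *acyclic* space is nonempty.

A *convex body* in $\mathbb R^n$ is a compact convex set with nonempty interior. Any two are bi-Lipschitz homeomorphic. We identify a simplex with its vertex set, and write $\Delta^{(j)}$ for the $j$-skeleton of $\Delta$, with $\Delta^{(-1)}=\emptyset$. A simplicial complex is *flag* if every set of pairwise adjacent vertices spans a simplex.

**THEOREM 2.1** [3]. *For every $s$ there is a finite tournament in which, for each set of at most $s$ vertices, some other vertex beats every member of the set.*

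**THEOREM 2.2** [15]. *Let $p$ be a continuous surjection between compact triangulable spaces. If its fibres are triangulable and $k$-connected, then $p$ induces a bijection on $\pi_j$ for $0\le j\le k$.*

**THEOREM 2.3** [1, 7]. *A finite, connected, simply connected flag complex with no induced cycle of length $4$ or $5$ is contractible.*

## 3. Nonexistence theorems for equilibrium problems

In this section, we construct the examples. The first lemma turns a finite skew-symmetric table into a Lipschitz function and controls all of its level sets.

**LEMMA 3.1.** *Let $\mathcal T$ be a finite triangulation of a convex polytope $Q$. Let $a:\mathcal T\times\mathcal T\to\{-1,0,1\}$, defined on pairs of nonempty simplices, satisfy*

(i) *$a(\rho,\pi)=-a(\pi,\rho)$;*

(ii) *$a(\rho',\pi)\ge a(\rho,\pi)$ whenever $\rho'\subseteq\rho$;*

(iii) *for every $\pi$ there is $\rho$ with $a(\rho,\pi)=1$;*

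(iv) *any $m$ of the subcomplexes $S(\pi,t)=\{\rho:a(\rho,\pi)\ge t\}$, where $-1<t\le1$ and repetitions are allowed, have an empty or $k$-connected intersection.*

*Then there is a Lipschitz skew-symmetric $f:Q\times Q\to[-1,1]$ with property $P(m,k)$ such that $\min_yf(x,y)=-1$ for every $x$.*

*Proof.* Use the barycentric subdivision to write $x=\sum_\rho\lambda_\rho(x)b_\rho$, where $b_\rho$ is the barycentre of $\rho$. The simplices with $\lambda_\rho(x)>0$ form a chain. Put

$$e_\rho(x)=2\sum_{\rho'\subseteq\rho}\lambda_{\rho'}(x)-1,\qquad f(x,y)=\max_\rho\min_\pi\ \min\big\{e_\rho(x),\ \max\{-e_\pi(y),a(\rho,\pi)\}\big\}.$$

Then $f$ is piecewise linear, with values in $[-1,1]$.

For $-1<t\le1$, the simplices with $e_\rho(x)\ge t$ have a least element $\rho_t(x)$. It is the first member of the chain of $x$ at which the accumulated weight reaches $(1+t)/2$. In the same way, for $-1\le t<1$ the simplices with $e_\rho(x)>t$ have a least element $\rho_t'(x)$. By (i) and (ii), $a$ is nonincreasing in its first argument and nondecreasing in its second. Therefore

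$$f(x,y)\ge t\iff a\big(\rho_t(x),\rho'_{-t}(y)\big)\ge t\qquad(-1<t\le1).\tag{5}$$

Fix $x$ and $y$. For all but finitely many $t\in(-1,1)$ we have $t\ne0$, $\rho_t'(x)=\rho_t(x)$ and $\rho'_{-t}(y)=\rho_{-t}(y)$. For such $t$, (5) and (i) show that exactly one of $f(x,y)\ge t$ and $f(y,x)\ge-t$ holds. Hence $f$ is skew-symmetric.

Given $x$, choose $\rho$ with $a(\rho,\rho'_{-1}(x))=1$. Then (5) gives $f(b_\rho,x)=1$, so $\min_yf(x,y)=-1$.

It remains to examine $W(y;t)$. A constraint with $t_i\le-1$ is void, and one with $t_i>1$ cannot be met. So let $-1<t_i\le1$. For a subcomplex $S$, put $\lambda_S=\sum_{\rho\in S}\lambda_\rho$. A subcomplex meets the chain of $x$ in an initial segment. Hence (5) gives

$$W(y;t)=\{x:\lambda_{S_i}(x)\ge(1+t_i)/2\text{ for all }i\},\qquad S_i=S\big(\rho'_{-t_i}(y_i),t_i\big).$$

For the same reason, $S=\bigcap_iS_i$ satisfies $\lambda_S=\min_i\lambda_{S_i}$. Thus $\lambda_S>0$ on $W(y;t)$, and $|S|\subseteq W(y;t)$.

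Move $x\in W(y;t)$ along the segment to $\sum_{\rho\in S}\lambda_\rho(x)b_\rho/\lambda_S(x)$. On this segment every $\lambda_{S_i}$ is affine and ends at $1$, so the point stays in $W(y;t)$. This is a deformation retraction of $W(y;t)$ onto $|S|$, and (iv) applies. □

**THEOREM 3.2.** *Let $m\ge1$, $k\ge0$ and $n\ge2k+2$ be integers, and let $X$ be a convex body in $\mathbb R^n$. Then there is a Lipschitz function $f:X\times X\to[-1,1]$ such that*

(i) *$f$ is skew-symmetric;*

(ii) *$f$ has property $P(m,k)$;*

(iii) *$\min_{y\in X}f(x,y)=-1$ for every $x\in X$.*

Skeleta of large simplices are known to obstruct Helly-type theorems [4], and the $(k+1)$-skeleton embeds in $\mathbb R^{2k+3}$. To obtain a skew-symmetric problem in one dimension less, we place lower skeleta over a triangle. The vertices of the triangle play rock–paper–scissors, and a tournament settles the comparisons which they leave undecided.

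*Proof. Step 1: the tournament.* Take a tournament on a set $V$ from Theorem 2.1 with $s=m(k+1)$. Let $\Delta$ be the simplex with vertex set $V$. For faces $\sigma,\tau$ of $\Delta$, put $b(\sigma,\tau)=1$ if every vertex of $\sigma$ beats some vertex of $\tau$, and $b(\sigma,\tau)=0$ otherwise. Let

$$c(\sigma,\tau)=b(\sigma,\tau)-b(\tau,\sigma).$$

Then $c$ is skew-symmetric and nonincreasing in $\sigma$. If $u$ beats every vertex of $\tau$, then

$$c(\{u\},\tau)=1,\qquad c(\sigma\cup\{u\},\tau)=c(\sigma,\tau).\tag{6}$$

*Step 2: the complex.* Let $\Theta\subset\mathbb R^2$ be a triangle with vertices $p_i$, $i\in\mathbb Z/3$. Let $r$ be the skew-symmetric function on these vertices with $r(p_i,p_{i+1})=1$. For faces $\alpha,\gamma$ of $\Theta$, put

$$r^-(\alpha,\gamma)=\max_{q\in\gamma}\min_{p\in\alpha}r(p,q),\qquad r^+(\alpha,\gamma)=\min_{p\in\alpha}\max_{q\in\gamma}r(p,q),$$

where $p,q$ run over vertices. Both functions are nonincreasing in $\alpha$, and $r^-(\gamma,\alpha)=-r^+(\alpha,\gamma)$. Also $r^-\le r^+$, with equality if $\alpha$ or $\gamma$ is a vertex.

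Form a CW complex $L$ from $\Theta\times\Delta$ by collapsing each set $\{p_i\}\times\Delta$ to a point, again called $p_i$. Its other cells are the products $\alpha\times\sigma$ with $\dim\alpha\ge1$. Define

$$a(\alpha\times\sigma,\gamma\times\tau)=\operatorname{median}\{r^-(\alpha,\gamma),\ c(\sigma,\tau),\ r^+(\alpha,\gamma)\}.$$

If $\alpha$ or $\gamma$ is a vertex, this value does not depend on $\sigma$ and $\tau$. So $a$ is well defined on the cells of $L$. It is skew-symmetric and nonincreasing in its first argument. Moreover,

$$a(p_{i-1},\gamma\times\tau)=1\quad\text{whenever }p_i\in\gamma.\tag{7}$$

Let $K$ be the $(k+1)$-skeleton of $L$. It is the image of

$$(\partial\Theta\times\Delta^{(k)})\cup(\Theta\times\Delta^{(k-1)}).\tag{8}$$

Each cell of $K$ can be written as $\gamma\times\tau$, where $\tau$ has at most $k+1$ vertices.

*Step 3: connectivity.* Take at most $m$ cells $\gamma_i\times\tau_i$ of $K$ and real numbers $t_i$. Let $S$ be the subcomplex of $L$ defined by the inequalities $a(\,\cdot\,,\gamma_i\times\tau_i)\ge t_i$. We claim that $S$ is empty or contractible.

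Suppose $S\ne\emptyset$. Let $\Phi$ be the face of $\Theta$ spanned by those $p_j$ which belong to $S$. Every cell $\alpha\times\sigma$ of $S$ has $\alpha\subseteq\Phi$. Choose $u\in V$ which beats all vertices of all the $\tau_i$. By (6),

$$a(\Phi\times\{u\},\gamma_i\times\tau_i)=r^+(\Phi,\gamma_i)=\min_{p_j\in\Phi}a(p_j,\gamma_i\times\tau_i)\ge t_i.$$

So $\Phi\times\{u\}$ belongs to $S$. Again by (6), if $\alpha\times\sigma$ belongs to $S$, then so does $\alpha\times(\sigma\cup\{u\})$. Therefore $(z,v)\mapsto(z,(1-\theta)v+\theta u)$, $0\le\theta\le1$, deforms $S$ within itself onto $\Phi\times\{u\}$. This proves the claim.

It follows that $S\cap K$ is empty or $k$-connected. Taking no inequalities, we see that $K$ itself is $k$-connected.

*Step 4: an embedding of $K$ in $\mathbb R^{2k+2}$.* There is a piecewise linear embedding

$$\iota=(\iota_0,\iota_1):\Delta^{(k)}\to[0,\infty)\times\mathbb R^{2k},\qquad\iota_0=0\text{ on }\Delta^{(k-1)}.$$

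For $k=0$, take distinct points of the half-line. For $k\ge1$, star each $k$-simplex at its barycentre. Place the old vertices in general position in $\{0\}\times\mathbb R^{2k}$, and place the new ones generically in the open half-space. Two simplices of the subdivision together have at most $2k$ old and two new vertices. These points are affinely independent, so the linear extension is injective.

Let $\phi(z)=\min\{1,2-2\max_iz_i\}$, where the $z_i$ are the barycentric coordinates of $z\in\Theta$. This function vanishes exactly at the vertices. Let $\nu(z)$ be the outer unit normal of $\Theta$ if $z$ lies in an open side, and let $\nu(z)=0$ otherwise. On the set (8), define

$$\Psi(z,v)=\big(z+\phi(z)\iota_0(v)\nu(z),\ \phi(z)\iota_1(v)\big)\in\mathbb R^2\times\mathbb R^{2k}.$$

This map is continuous on both closed parts of (8), and it descends to $K$. The point of $\Theta$ nearest to the first component is $z$. If $z$ is not a vertex, then $z$ and $\Psi(z,v)$ determine $\iota(v)$. Hence $\Psi$ embeds $K$.

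The image of a closed cell is a finite union of sets $\{(z,0)+\phi(z)w:z\in Z_1,\ w\in Z_2\}$, where $Z_1,Z_2$ are convex polytopes and $\phi$ is affine and nonnegative on $Z_1$. Each such set is a convex polytope.

*Step 5: the function.* Regard $K$ as a subset of an $n$-simplex $Q\subset\mathbb R^n$. Triangulate $Q$ so that all closed cells of $K$ are subcomplexes. Define $a$ on pairs of simplices as follows:

- if $\rho,\pi\subseteq K$, use the value at the smallest closed cells containing them;
- if $\rho\subseteq K$ and $\pi\not\subseteq K$, put $a(\rho,\pi)=1=-a(\pi,\rho)$;
- if neither simplex lies in $K$, put $a(\rho,\pi)=0$.

Conditions (i) and (ii) of Lemma 3.1 hold, and (7) gives (iii). Let $-1<t\le1$. If $\pi\not\subseteq K$, then $S(\pi,t)$ is $K$ or $Q$. If $\pi\subseteq K$, it is the part of $K$ cut out by one inequality of Step 3. Thus (iv) holds. Apply Lemma 3.1, and transfer $f$ to $X$ by a bi-Lipschitz homeomorphism. □

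The same function serves for vector problems.

**COROLLARY 3.3.** *Let $m,k,X$ be as in Theorem 3.2. Let $C\ne Z$ be a closed convex cone with nonempty interior in a real Hausdorff topological vector space $Z$. Then there is a continuous skew-symmetric $F:X\times X\to Z$ such that*

(i) *any $m$ sets of the form $\{x:F(x,y)-z\in C\}$ or $\{x:F(x,y)-z\notin-\operatorname{int}C\}$ have an empty or $k$-connected intersection;*

(ii) *for every $x$ there is $y$ with $F(x,y)\in-\operatorname{int}C$.*

*Proof.* Take $e\in\operatorname{int}C$ and $F=fe$. Since $-e\notin C$, each of the conditions $se-z\in C$ and $se-z\notin-\operatorname{int}C$ defines a half-line $s\ge t$. So the sets in (i) are upper level sets of $f(\cdot,y)$, and Theorem 3.2 applies. □

**REMARK.** In the notation of [9], take $G=F$, $C(x)=D(x)=C$, and let $T$ be the identity. Skew-symmetry makes $F$ maximal pseudomonotone in all four senses, but none of the eight equilibrium problems has a solution. Hence the concavity assumptions on $G$ or $F$ in Theorems 4.1, 4.4–4.6, 5.1 and 5.3 of [9] cannot be replaced by (i).

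For small $m$, an elementary example gives higher connectivity. For $y\in X^m$ and $t\in\mathbb R^m$, put

$$\varphi_{y,t}(x)=\min_{1\le i\le m}\big(f(x,y_i)-t_i\big).\tag{9}$$

**PROPOSITION 3.4.** *Let $B$ be the closed unit ball of $\mathbb R^n$, $n\ge2$. There is a skew-symmetric polynomial $f$ for which (1) has no solution on $B$ and, for $1\le m\le n-1$,*

(i) *$f$ has property $P(m,n-1-m)$;*

(ii) *every local maximizer on $B$ of a function (9) is global.*

*Proof.* Let $J$ denote a skew-symmetric orthogonal matrix. For even $n$, put

$$f(x,y)=\langle Jx,y\rangle+|x|^2-|y|^2.$$

A suitable unit vector $y$ gives $f(x,y)=-|x|+|x|^2-1<0$. For odd $n$, write $x=(x',x_n)$ and put

$$f(x,y)=\langle Jx',y'\rangle+(|x|^2-\tfrac12)y_n-(|y|^2-\tfrac12)x_n.$$

If $f(x,\cdot)\ge0$, then the points with $|y|^2=\frac12$ force $x'=0$ and $|x|^2=\frac12$. The other points then force $x_n=0$, a contradiction.

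Each component of $\Gamma(x)=(f(x,y_i))_{i\le m}$ has the form $a_i|x|^2+\langle b_i,x\rangle+c_i$. Choose a unit vector $d$ orthogonal to all the $b_i$. Then $\Gamma$ is an affine function of $q(x)=(x-\langle x,d\rangle d,\ |x|^2)$. The map $q$ is the quotient map of a reflection. It is therefore an open map onto the convex set $\{(u,s):u\perp d,\ |u|^2\le s\le1\}$. The function (9) is a concave function of $q(x)$, which gives (ii). We also see that $\Gamma(B)$ is convex.

A nonempty fibre of $\Gamma$ is convex, or is the intersection of $B$ with a round sphere of dimension at least $n-m$. Such an intersection is a point, a cap or the whole sphere. Hence the fibres are $(n-1-m)$-connected. The set $W(y;t)$ is the inverse image of a convex subset of $\Gamma(B)$. All these sets are compact and semialgebraic, hence triangulable, and Theorem 2.2 gives (i). □

Without skew-symmetry, even $m=\infty$ does not help.

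**PROPOSITION 3.5.** *For $n\ge2$, there is a continuous $g:B\times B\to\mathbb R$ with $g(x,x)=0$ and property $P(\infty,n-2)$ for which (2) has no solution.*

*Proof.* Put $g(0,x)=0$ and, for $y\ne0$,

$$g(y,x)=\min\Big\{(2|y|-1)_+,\ \max\big\{(1-2|x|)_+,\ -\langle x,y\rangle/|y|\big\}\Big\}.$$

Then $g$ is continuous and nonnegative, and it vanishes on the diagonal. For every $x$, some unit vector $y$ has $g(y,x)>0$.

For $t>0$, the set $\{y:g(y,x)\ge t\}$ is the shell $(1+t)/2\le|y|\le1$, or its intersection with the pointed convex cone $\{y:-\langle x,y\rangle\ge t|y|\}$. A finite intersection of such sets is empty, contractible or homotopy equivalent to $S^{n-1}$. For $t\le0$, the level set is $B$. □

## 4. Existence theorems for equilibrium problems

We now match the examples with existence theorems. The first is of the known type in [2, 11]. We include a proof under our hypotheses.

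**THEOREM 4.1.** *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space. Let $g:X\times X\to\mathbb R$ be continuous, and suppose that*

(i) *$g(x,x)\le0$ for all $x$;*

(ii) *$g$ has property $P(1,\infty)$, or $X$ has finite dimension $n\ge1$ and $g$ has property $P(1,n-1)$.*

*Then (2) has a solution.*

*Proof.* Otherwise there is $\delta>0$ with $\max_yg(y,x)\ge3\delta$ for all $x$. A Schauder projection gives a convex polytope $Q\subseteq X$ and a continuous $p:X\to Q$ with $|g(p(y),x)-g(y,x)|\le\delta$ for all $x,y$. In the finite-dimensional case, take instead $Q=X$ and $p$ the identity.

Let $d=\dim Q$ and $\eta=\delta/(2d+1)$. Triangulate $Q$ so finely that every $g(y,\cdot)$ varies by at most $\eta$ on each simplex. We construct a continuous $s:Q\to X$ with $g(s(x),x)\ge3\delta-2j\eta$ on the $j$-skeleton.

This is possible for $j=0$. Suppose it has been done for some $j<d$. Consider a $(j+1)$-simplex with a vertex $x_0$. Its boundary is mapped into the $j$-connected set $\{y:g(y,x_0)\ge3\delta-(2j+1)\eta\}$. Extending $s$ within this set completes the induction.

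By Brouwer's theorem, $p\circ s$ has a fixed point $x$. Then $g(x,x)>\delta$, contrary to (i). □

The next lemma adapts the connectedness argument of [8, 16, 18]. It permits disconnected level sets, which we need in Section 5.

**LEMMA 4.2.** *Let $X$ be a nonempty compact Hausdorff space, and let $f:X\times X\to\mathbb R$ be continuous and skew-symmetric. Suppose that*

(D) *for every finite system $W=W(y;t)$, every $a\in W$ and every nonempty relatively clopen $H\subseteq W$, there is $b\in H$ with $f(b,y_i)\ge f(a,y_i)$ for all $i$.*

*Then (1) has a solution.*

*Proof.* We first extend (D) to sets $W=\{x:f(x,y)\ge\theta(y)\text{ for all }y\in X\}$, where $\theta$ is any real function. Given $a\in W$ and a nonempty relatively clopen $H\subseteq W$, we claim that

$$f(b,\cdot)\ge f(a,\cdot)\quad\text{for some }b\in H.\tag{10}$$

Choose an open $U$ with $U\cap W=H$ and $\partial U\cap W=\emptyset$. By compactness, some finite subsystem has no solution on $\partial U$. For each larger finite subsystem, (D) gives a point of $\overline U$ which dominates $a$ in those constraints. By compactness again, some $b\in\overline U$ dominates $a$ in all constraints. Then $b\in W$, so $b\in H$.

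Now we prove by induction on $j$ that any $j$ inequalities $f(x,y_i)\ge t$ with $t<0$ have a common solution. For $j=1$, take $x=y_1$. Suppose that the statement holds for $j$, but fails for $y_0,y_1,z_1,\dots,z_{j-1}$ and some $t<0$. Put

$$E(y)=\{x:f(x,y)\ge t,\ f(x,z_i)\ge t\text{ for all }i\},$$

$$I=\{y:f(y,x)\ge\min\{f(y_0,x),f(y_1,x)\}\text{ for all }x\}.$$

The sets $E(y_0)$ and $E(y_1)$ are closed and disjoint. By the induction hypothesis at level $t/2$, each $E(y)$ contains a point $x$ with $f(x,y)>t$.

Let $y\in I$. By skew-symmetry, $E(y)\subseteq E(y_0)\cup E(y_1)$. If $E(y)$ met both sets, then (10) would give a point of $E(y_1)$ which dominates a point of $E(y_0)$, and hence lies in $E(y_0)$. This is impossible. So $I$ is the disjoint union of the sets

$$I_l=\{y\in I:E(y)\subseteq E(y_l)\},\qquad l=0,1.$$

Both are open in $I$, because a point $x\in E(y)$ with $f(x,y)>t$ belongs to $E(y')$ for $y'$ near $y$. Also $y_l\in I_l$. Applying (10) to $I$, we find $y\in I_1$ with $f(y,\cdot)\ge f(y_0,\cdot)$. Then $E(y)\subseteq E(y_0)$, a contradiction.

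The induction is complete, and compactness gives a solution of (1). □

**THEOREM 4.3.** *Let $1\le m\le\infty$ and $0\le k\le\infty$. The following are equivalent:*

(i) *problem (1) is solvable for every continuous skew-symmetric function with property $P(m,k)$ on a nonempty compact convex subset of a Hausdorff locally convex space;*

(ii) *$m=\infty$ or $k=\infty$.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). If $k=\infty$, use Theorem 4.1. If $m=\infty$, every nonempty $W(y;t)$ is connected. So (D) holds with $b=a$, and Lemma 4.2 applies. □

In a fixed dimension, the same results and Propositions 3.4 and 3.5 give the following corollary.

**COROLLARY 4.4.** *Let $X$ be a convex body in $\mathbb R^n$, $n\ge2$, and consider continuous functions on $X\times X$.*

(i) *If $2k+2\le n$, then $P(m,k)$ guarantees a solution of (1) for all skew-symmetric $f$ if and only if $m=\infty$.*

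(ii) *$P(1,k)$ guarantees a solution of (1) for all skew-symmetric $f$ if and only if $k\ge n-1$.*

(iii) *For each $m\le\infty$, $P(m,k)$ guarantees a solution of (2) for all $g$ vanishing on the diagonal if and only if $k\ge n-1$.*

## 5. Applications to semi-infinite programming

By Theorem 3.2, connectedness of the small relaxations of (3) does not imply feasibility. We give two hypotheses on small relaxations which do. The first needs no convexity of $X$ or $f$.

**THEOREM 5.1.** *Let $X$ be a nonempty compact metric space of Hausdorff dimension $d$, let $0<\alpha\le1$, and let $m>d/\alpha$ be an integer. Let $f:X\times X\to\mathbb R$ and $h:X\to\mathbb R$. Suppose that*

(i) *$f$ is continuous and skew-symmetric, and each $f(\cdot,y)$ is $\alpha$-Hölder;*

(ii) *for all $y\in X^m$ and $t\in\mathbb R^m$, every local maximizer of $\varphi_{y,t}$ on $X$ is global;*

(iii) *$h$ is lower semicontinuous.*

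*Then (3) is feasible and has an optimal solution. In particular, $m=n+1$ suffices for Lipschitz $f$ and $X\subset\mathbb R^n$.*

*Proof.* We verify (D). Fix $y_1,\dots,y_M$, where $M$ is arbitrary. Write $g_i=f(\cdot,y_i)$ and $\varphi_t=\min_i(g_i-t_i)$.

Call $t\in\mathbb R^M$ *generic* if there is no point at which $m+1$ of the numbers $g_i(x)-t_i$ coincide. A coincidence with indices $i_0,\dots,i_m$ places the vector $(t_{i_j}-t_{i_0})_{j=1}^m$ in an $\alpha$-Hölder image of $X$. This image has dimension at most $d/\alpha<m$. Hence almost every $t$ is generic.

We claim that for every nonempty open $U\subseteq X$ and every $t$,

$$\max_{\overline U}\varphi_t>\sup_{\partial U}\varphi_t\quad\Longrightarrow\quad\max_{\overline U}\varphi_t=\max_X\varphi_t.\tag{11}$$

The premise is an open condition on $t$, and the conclusion is a closed one. So we may assume that $t$ is generic. Let $x\in U$ maximize $\varphi_t$ over $\overline U$, and let $\psi$ be the minimum of those $g_i-t_i$ which are active at $x$. There are at most $m$ of them. We have $\psi=\varphi_t$ near $x$, and $\psi\ge\varphi_t$ everywhere. By (ii), $x$ maximizes $\psi$ on $X$, so it also maximizes $\varphi_t$. This proves (11).

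Now take $W$, $a$ and $H$ as in (D). Choose an open $U$ with $U\cap W=H$ and $\partial U\cap W=\emptyset$. There is $c>0$ with $\varphi_t\le-c$ on $\partial U$. For $0\le s\le1$, put

$$t_i(s)=(1-s)t_i+sg_i(a),\qquad\mu(s)=\max_{\overline U}\varphi_{t(s)}.$$

Then $\varphi_{t(s)}\le-c$ on $\partial U$, and $\varphi_{t(s)}(a)\ge0$. By (11), $\mu$ takes no value in $(-c,0)$. Since $\mu$ is continuous and $\mu(0)\ge0$, we get $\mu(1)\ge0$. Thus some $b\in\overline U$ satisfies $g_i(b)\ge g_i(a)$ for all $i$, and this point lies in $H$.

By Lemma 4.2, the compact set $A$ is nonempty. By (iii), $h$ attains its minimum on $A$. □

**REMARK.** On a convex set, (ii) holds for continuous $f$ which is explicitly (that is, semistrictly) quasiconcave in its first variable. The theorem has the following limits.

(a) For $\alpha=1$, the inequality $m>d$ cannot be replaced by $m\ge d$. On a sphere $S^d$ of odd dimension, $f(x,y)=\langle Jx,y\rangle$ has no feasible point. Any $d$ of the functions $f(\cdot,y)$ factor linearly through an orthogonal projection of $S^d$ onto a $d$-ball. This projection is open, so (ii) holds with $m=d$.

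(b) Continuity alone is not enough, for any finite $m$. By Walsh's theorem [17], there is an open continuous surjection $S^3\to S^d$ for every $d\ge3$. Pull back example (a) with an odd $d\ge\max\{m,3\}$.

(c) For Lipschitz functions on convex bodies in $\mathbb R^n$, $n\ge2$, the least sufficient $m$ is $n$ or $n+1$, by Proposition 3.4. We do not know which.

Our second hypothesis is that the small relaxations are consistent and $(n-2)$-connected. Here skew-symmetry is not needed.

**THEOREM 5.2.** *Let $n\ge2$ and $\ell=\max\{5,n+2\}$. Let $(W_i)$ be a nonempty family of compact subsets of $\mathbb R^n$. Suppose that every intersection of at most $\ell$ members*

(i) *is nonempty;*

(ii) *has zero reduced Čech cohomology in degrees $0,\dots,n-2$.*

*Then $\bigcap_iW_i\ne\emptyset$. For every $n\ge2$, this is false with $\ell-1$ in place of $\ell$.*

*Proof.* Regard $\mathbb R^n$ as a subset of $S^n$, and put $U_i=S^n\setminus W_i$. Call an open set *good* if its homology vanishes in all positive degrees. By Alexander duality, a union of at most $\ell$ of the $U_i$ is good.

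Such a union remains good if each $U_i$ is replaced by a union $V_i$ of some of its components. To see this, use induction on the number of indices with $V_i\ne U_i$. Fix such an index, and let $O=\bigcup_{j\ne i}V_j$. The open sets $O\cup V_i$ and $O\cup(U_i\setminus V_i)$ have intersection $O$ and union $O\cup U_i$, and both of these are good by induction. The Mayer–Vietoris sequence shows that $O\cup V_i$ is good.

Suppose that $\bigcap_iW_i=\emptyset$. Choose a finite cover $\mathcal V$ of $S^n$ by components of the $U_i$. Any $\ell$ or fewer members of $\mathcal V$ have a good union.

We claim that pairwise intersecting members $V_1,\dots,V_j$ of $\mathcal V$ have an acyclic intersection. This is clear for $j=1$. If it holds for all proper subfamilies, repeated use of the Mayer–Vietoris sequence gives

$$\widetilde H_q(V_1\cap\dots\cap V_j)\cong\widetilde H_{q+j-1}(V_1\cup\dots\cup V_j),\qquad q\ge-1.$$

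If $j\le\ell$, the right side vanishes because the union is connected and good. If $j>\ell$, it vanishes because $q+j-1>n$. This proves the claim.

Consequently, the nerve $N$ of $\mathcal V$ is flag. By the homological nerve theorem, each induced subcomplex of $N$ has the homology of the corresponding union. Since $\ell\ge5$, the complex $N$ has no induced cycle of length $4$ or $5$.

The members of $\mathcal V$ are path connected, so each edge loop in $N$ can be followed by a loop in $S^n$. Thus the canonical map $S^n\to N$ is surjective on fundamental groups, and $N$ is simply connected. By Theorem 2.3, $N$ is contractible. This contradicts $H_n(N)\cong H_n(S^n)\ne0$.

For optimality when $n\ge3$, we use the familiar simplex example; compare [4]. Take the $n+2$ facets of an $(n+1)$-simplex, and remove a small open ball from the interior of one facet. The union now embeds in $\mathbb R^n$. Any $n+1$ or fewer of these sets have an $(n-2)$-connected intersection, but there is no common point.

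For $n=2$, take the graph of the icosahedron, which is planar and $5$-vertex-connected. Let $W_v$ be the subgraph obtained by deleting the vertex $v$. Any four or fewer of these sets have a nonempty connected intersection, but the twelve sets have no common point. □

**COROLLARY 5.3.** *Let $X$ be a convex body in $\mathbb R^n$, $n\ge2$, and let $\ell=\max\{5,n+2\}$. Suppose that*

(i) *$f:X\times X\to\mathbb R$ is continuous and has property $P(\ell,n-2)$;*

(ii) *any $\ell$ of the constraints $f(x,y)\ge0$ have a common solution in $X$;*

(iii) *$h:X\to\mathbb R$ is lower semicontinuous.*

*Then (3) is feasible and has an optimal solution.*

*Proof.* For $y\in X^\ell$, the sets $O_\varepsilon=\{x\in X:f(x,y_i)>-\varepsilon\text{ for all }i\}$ form a neighbourhood basis of $W(y;0)$ in $X$. Each compact subset of $O_\varepsilon$ lies in some nonempty set $W(y;t)\subseteq O_\varepsilon$. Hence $O_\varepsilon$ is $(n-2)$-connected. The Čech cohomology of $W(y;0)$ is the direct limit of the cohomology of these neighbourhoods. So Theorem 5.2 applies to the sets $\{x:f(x,z)\ge0\}$, $z\in X$. Thus $A$ is nonempty and compact, and $h$ attains its minimum on $A$. □

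In particular, every planar example with the properties in Theorem 3.2 and $m\ge5$ must contain five or fewer inconsistent constraints. In our construction, the three vertices of the triangle provide them.
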